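# Which gradient should a client return? Rigidity of memoryless feedback in convex Vertical-Horizontal Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical-horizontal federated learning (VHFL), a client takes $E$ gradient steps while the central embedding stays frozen. It sees a different embedding gradient at each step and must return one vector. VHFL returns the average, and we ask whether anything else would do. We fix any local step size and allow any memoryless function of the recorded gradients, with no continuity or symmetry assumed. Suppose the local model has at least two parameters and training succeeds on all $L$-smooth convex systems with a common minimizer. We prove that, on nondegenerate records, the rule must then be the average, up to a fixed linear post-processing that the server could do itself. Conversely, the average converges on all such systems with step sizes $1/L$, for every $E$. Even the exact gradient at the broadcast model can diverge. On consistent least squares with local step $1/L$, it converges for small central steps if the canonical correlation between global and local features is below $2\sqrt E/(E+1)$, and this threshold is sharp.

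## I. Introduction

Federated averaging [2] trains one model on data that remain with the clients. Wan et al. [1] considered a server that also holds private features of its own. In their VHFL scheme, the server turns these features into an embedding and broadcasts it. The clients keep the embedding fixed, train the shared local model, and upload the new weights together with a feedback gradient for the embedding.

The feedback is not uniquely defined, because the embedding gradient changes as the local weights move. Algorithm 1 of [1] averages it over the local steps. The analysis there treats the feedback as an unbiased estimate of the exact central gradient, so it does not explain this choice.

Other choices look at least as good. The first gradient is the exact gradient at the broadcast model. The last one reflects the best local fit. A client could also reweight the gradients adaptively, or clip the result. Which of these rules work? Could an unusual nonlinear rule do as well? How does the answer affect the treatment of late packets?

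We show that there is essentially no freedom. The horizontal upload has already fixed a weighting of the local steps. If the feedback uses another weighting, then clients that all agree on the solution can cancel one another's messages far away from it.

### A. Related works

Local steps on stale embeddings were analyzed for vertical learning in [3] and for hybrid partitions in [4], [5]. These works prove nonconvex guarantees for particular protocols, with learning rates that shrink as the communication period grows. For horizontal learning, Woodworth et al. [6] gave convex bounds for Local SGD, and Khaled et al. [7] extended the homogeneous analysis to outer learning rates. Our upper bound adapts their drift and telescoping arguments to a frozen block.

Local steps are known to move the fixed point when clients have different minimizers [8]. On quadratics they act as a polynomial filter [9], whose worst-case bias was recently determined in [10]. We use that filter, but our counterexamples have a common minimizer, so this bias is absent.

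Particular nonlinear messages, such as signs, are known to fail on convex problems [11]. The closest general result is due to Boudou et al. [12], who show that every non-affine aggregation rule violates monotonicity for some monotone input gradients. Loss of monotonicity does not by itself prevent convergence. We derive linearity from convergence alone, and we also determine the weights along the local trajectory. To our knowledge, no such characterization was known. The linearity argument is in the spirit of the fundamental theorem of projective geometry [13], and the hard losses use the interpolation method of [14].

### B. Contributions

1. We prove that every memoryless feedback rule that succeeds on all smooth convex systems with a common minimizer equals the average, up to a fixed linear map, on the regular records of Definition 3. This is the main result (Theorem 2). It needs at least two local parameters.
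2. For jointly convex losses, we show that the average admits step sizes independent of $E$ (Theorem 1).
3. On consistent least squares, we show that every non-uniform weighting can diverge, and we find the exact correlation threshold for the first gradient (Theorem 3).
4. We show that dropping whole messages preserves convergence under a common minimizer, while accepting their two parts separately can destroy it (Theorem 4).

## II. VHFL with a General Feedback Rule

### A. Problem formulation and system model

Let $v\in\mathbb R^m$ be the central weights and $w\in\mathbb R^d$ the shared local weights. Write $\theta=(v,w)$ and $n=m+d$. A *system* consists of finitely many client losses $f_j(v,w)$ and weights $q_j>0$ that sum to one. The objective is $f=\sum_jq_jf_j$, with minimum $f^*$.

In each round, client $j$ starts from $w_j^0=w$ and computes

$$g_j^k=(z_j^k,x_j^k)=\nabla f_j(v,w_j^k),\qquad w_j^{k+1}=w_j^k-\eta x_j^k. \tag{1}$$

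Thus $z$ is the vertical part of a gradient and $x$ is its horizontal part. The client takes $E$ steps and may also evaluate the gradient at its final point. Its *record* is $\tau_j=(g_j^0,\dots,g_j^E)$. For any record, put

$$\bar z=\frac1E\sum_{k<E}z^k,\qquad \bar x=\frac1E\sum_{k<E}x^k.$$

### B. Feedback rules

A *feedback rule* is any function $\Phi:(\mathbb R^n)^{E+1}\to\mathbb R^m$. It is common to all clients and rounds, and it may depend on $\eta$, $E$ and the smoothness bound. The server updates

$$v^+=v-\eta_0\sum_jq_j\Phi(\tau_j),\qquad w^+=\sum_jq_jw_j^E=w-\eta E\sum_jq_j\bar x_j. \tag{2}$$

Since $v$ is frozen, back-propagating the averaged embedding gradient of [1] gives $\Phi=\bar z$. In the counterexamples for Theorem 2, the embedding can be taken to be $v$ itself. They therefore also cover rules applied before back-propagation.

## III. Convergence Analysis

### A. Basic assumptions

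**Assumption 1.** Each $f_j$ is convex in $(v,w)$ and has an $L$-Lipschitz gradient.

**Definition 1.** A system is *consistent* if it satisfies Assumption 1 and its losses have a common minimizer.

**Remark 1.** The non-i.i.d. condition of [1] is $\sum_jq_j\|\nabla f_j\|^2\le\lambda\|\nabla f\|^2$. It forces all client gradients to vanish at a minimizer of $f$. A system that satisfies it and Assumption 1 is therefore consistent whenever $f$ has a minimizer.

**Definition 2.** Fix $L$, $\eta$ and $E$.

- A rule is *reliable* if, for every consistent system, there is a dense set of initial points from which some sequence of positive central steps gives $\inf_tf(\theta_t)=f^*$.
- A rule *stalls* if some consistent system has an open ball of non-optimal points on which both $\sum_jq_j\Phi(\tau_j)$ and $\sum_jq_j\bar x_j$ vanish. We also require this system to have finite $\lambda$ and to satisfy the Polyak–Łojasiewicz (PL) inequality $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $\mu>0$.

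Reliability is a weak demand, since the central steps may be chosen with full knowledge of the system. A stalling rule is not reliable. Server momentum or adaptive scaling cannot start it moving either, because the aggregated messages are exactly zero.

**Definition 3.** A record is *regular* in either of two cases:

1. It is constant, $g^0=\dots=g^E$, with $x^0\ne0$.
2. It is generated by a convex loss with smoothness constant below $L$, and $x^0,\dots,x^E$ are linearly independent.

The second case needs $d>E$. For example, take a convex quadratic with smoothness constant below $L$ whose Hessian in $w$ has at least $E+1$ distinct positive eigenvalues. By the Vandermonde determinant, it generates such a record from almost every point.

### B. Convergence bound

**Theorem 1.** Let $\Phi=\bar z$, let $E\ge1$, and let Assumption 1 hold.

(a) If the system is consistent and $\eta,\eta_0\le1/L$, then $\theta_t$ converges to a common minimizer.

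(b) Let $f$ have a minimizer $(v^*,w^*)$, and suppose $\|\nabla_wf_j-\nabla_wf\|\le\zeta$ everywhere. Replace the gradients in (1) by estimates that, given the past, are unbiased and independent across clients. Let their vertical and horizontal variances be at most $\sigma_0^2$ and $\sigma^2$. If $\eta,\eta_0\le1/(4L)$, then after $T$ rounds

$$\mathbb Ef(\hat\theta)-f^*\le\frac{\|v_0-v^*\|^2}{\eta_0T}+\frac{2\eta_0\sigma_0^2}{KE}+\frac{\|w_0-w^*\|^2}{\eta ET}+\frac{\eta\sigma^2}{K}+L\eta^2(E\sigma^2+E^2\zeta^2). \tag{3}$$

Here $K=1/\sum_jq_j^2$, and $\hat\theta$ averages $(v,\sum_jq_jw_j^k)$ over all rounds and all $k<E$.

The proof is in Appendix A. The first two terms of (3) have the form of the minibatch SGD bound for $v$. The others have the form of the Local SGD bound for $w$. There is no additional term for staleness, and the dissimilarity of the vertical gradients does not appear.

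### C. Uniqueness of the feedback

**Theorem 2.** Let $m\ge1$, $d\ge2$, $E\ge1$ and $\eta>0$. If $\Phi$ is reliable, there are a fixed invertible matrix $B$ and a fixed matrix $C$ such that

$$\Phi(\tau)=B\bar z+C\bar x\quad\text{on every regular record.} \tag{4}$$

More precisely, put $\psi(g)=\Phi(g,\dots,g)$. Every reliable rule satisfies

$$\langle z,\psi(z,0)\rangle>0\quad\text{for all }z\ne0, \tag{5}$$

and every rule that satisfies (5) but is not of the form (4) stalls.

Conversely, let $\eta\le1/L$. Then $\bar z$ is reliable, and a rule equal to $B\bar z+C\bar x$ on all records, with $B$ invertible, never stalls.

The proof is in Appendix B. The server already learns $\bar x$ from the uploaded weights, so it could apply $B$ and $C$ itself. On regular records, every reliable rule thus conveys exactly the information in $\bar z$. If the rule returns $z$ whenever all recorded gradients equal $(z,x)$, then $B=I$ and $C=0$.

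Constant records alone exclude clipping, normalizing, or deterministically quantizing $\bar z$ to finitely many values. When $d>E$, the other regular records also force any data-dependent weighting of the steps to return the plain average.

**Remark 2.** The local step may be arbitrarily small, but it is fixed before the system is chosen. The theorem does not cover tuning $\eta$ to the conditioning of the system, client memory [11], or corrected local steps [15].

### D. Least squares

For fixed weightings, failure already occurs in linear regression. Let

$$f_j=\tfrac12\|Z_jv+X_jw-y_j\|^2,$$

where $Z_j$ holds the global features and $X_j$ the local ones. Stack the blocks $\sqrt{q_j}Z_j$ into $Z$ and $\sqrt{q_j}X_j$ into $X$. Assume $[Z\ X]$ has full column rank. The first uncentered canonical correlation is

$$\rho=\max_{v\ne0,\;w\ne0}\frac{\langle Zv,Xw\rangle}{\|Zv\|\,\|Xw\|}.$$

We say that training *diverges* if $\|\theta_t\|$ grows exponentially from almost every initial point.

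**Theorem 3.** Let $0<\eta\le1/L$, and consider consistent least-squares systems.

(a) Let $\Phi=\sum_{k=0}^Ea_kz^k$, where $(a_0,\dots,a_E)$ is not a multiple of $(1,\dots,1,0)$. There is a system with $m=d=1$ and two equally weighted one-sample clients that diverges for every constant $\eta_0>0$.

(b) Let $\Phi=z^0$ and $E\ge2$, and put

$$\Gamma=\frac{\eta LE}{1-(1-\eta L)^E},\qquad \rho_*=\frac{2\sqrt\Gamma}{1+\Gamma}. \tag{6}$$

Every system with $\rho<\rho_*$ converges linearly for all sufficiently small constant $\eta_0>0$. For every $\rho\in(\rho_*,1)$, some two-client system with that correlation diverges for every constant $\eta_0>0$.

The proof is in Appendix C. For $\eta=1/L$ we have $\Gamma=E$. As $\eta LE\to0$, we have $1-\rho_*\sim(\eta L(E-1))^2/32$. For $\rho$ near one, the exact gradient therefore needs $\eta LE=O(\sqrt{1-\rho})$ in the worst case. The average needs only $\eta L\le1$.

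## IV. Network Analysis for the Two-Part Upload

In [1], an upload is lost if it misses a deadline. The feedback is usually much smaller than the weights, so it is tempting to use it whenever it arrives. Below, a discarded part contributes zero to the corresponding increment in (2).

**Theorem 4.** Let $\Phi=\bar z$ and $\eta\le1/L$.

(a) Suppose the two parts of each upload are accepted or discarded together, and every client is accepted infinitely often. If $\eta_0\le1/L$, every consistent system converges to a common minimizer.

(b) Suppose two clients have their feedback and their weights accepted with positive probabilities $\gamma_j^0$ and $\gamma_j$, independently of the past. If $\gamma_1^0/\gamma_1\ne\gamma_2^0/\gamma_2$, there is a consistent least-squares system on which $\mathbb E\theta_t$ diverges for every constant $\eta_0>0$.

The two parts are proved in Appendices A and C.

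**Remark 3.** The pseudocode of [1] weights the local models by $q_j$ but sums the feedback without weights. With two participating clients and $q_1\ne q_2$, the example for (b) diverges under that update too. Using the same weights in both parts, as in (2), removes the problem.

## V. Numerical Examples

These examples are direct evaluations of the formulas. No training experiments were run.

Take $f_1=\frac12(v/2+w)^2$ and $f_2=\frac12(v+3w)^2$ with equal weights, $L=10$, $\eta=0.1$ and $E=2$. Then $w^+=w-(0.2125v+0.59w)$. The central update is

$$\begin{aligned}v^+&=v-\eta_0(0.625v+1.75w)&&\text{for }\Phi=z^0,\\ v^+&=v-\eta_0(0.39375v+1.0625w)&&\text{for }\Phi=\bar z.\end{aligned}$$

Write the round as $\theta^+=(I-M)\theta$. The exact gradient gives $\det M=-0.003125\,\eta_0$, so it diverges for every $\eta_0>0$. The average converges for every $0<\eta_0\le0.1$.

For $\eta=1/L$, the threshold (6) falls quickly with $E$:

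| $E$ | 2 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|
| $\rho_*$ | 0.943 | 0.745 | 0.575 | 0.426 | 0.198 |

## VI. Conclusion

For smooth convex systems with a common minimizer, the averaging step of VHFL permits any number of local steps. On regular records, it is also the only reliable memoryless feedback, up to fixed linear post-processing. The two parts of an upload should weight the local steps and the clients in the same way. Our positive results require joint convexity. Guarantees for nonconvex central networks with step sizes independent of $E$ remain open.

## Appendix A: Convergence of the Average

For a reference point $\theta^*=(v^*,w^*)$, define

$$D(\theta)=\frac{\|v-v^*\|^2}{2\eta_0}+\frac{\|w-w^*\|^2}{2\eta E}.$$

Take arbitrary vectors $g^k=(z^k,x^k)$. Put $w^0=w$, $w^{k+1}=w^k-\eta x^k$, $\theta^k=(v,w^k)$ and $\theta^+=(v-\eta_0\bar z,w^E)$. Expanding the squares and telescoping in $k$ gives

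$$D(\theta^+)-D(\theta)=-\frac1E\sum_{k<E}\langle g^k,\theta^k-\theta^*\rangle+\frac{\eta_0}2\|\bar z\|^2+\frac{\eta}{2E}\sum_{k<E}\|x^k\|^2. \tag{7}$$

### A. Consistent systems: Theorems 1(a) and 4(a)

If $\theta^*$ minimizes $f_j$, cocoercivity gives $\langle\nabla f_j(\theta),\theta-\theta^*\rangle\ge\|\nabla f_j(\theta)\|^2/L$. Apply (7) to each client in the accepted set $\mathbb P_t$, and use $\|\bar z\|^2\le\frac1E\sum_{k<E}\|z^k\|^2$. The new iterate is a convex combination of $\theta_t$ and the clients' points $\theta_j^+$. Hence

$$D(\theta_{t+1})\le D(\theta_t)-\frac1{2LE}\sum_{j\in\mathbb P_t}q_j\sum_{k<E}\|g_j^k\|^2 \tag{8}$$

whenever $\theta^*$ minimizes all losses in $\mathbb P_t$.

We finish with the usual paracontraction argument [16]. By (8), the iterates are bounded and $\sum_t\sum_{j\in\mathbb P_t}q_j\|\nabla f_j(\theta_t)\|^2<\infty$. Let $\theta^\infty$ be a cluster point, and let $J$ be the set of clients that it minimizes.

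Choose a $D$-ball about $\theta^\infty$ on which the gradients of all other clients are bounded away from zero. At every sufficiently late visit to this ball, summability forces $\mathbb P_t\subseteq J$. By (8) with $\theta^*=\theta^\infty$, the iterates then never leave the ball. Every client is accepted infinitely often, so $J$ contains all clients. The $D$-distance to $\theta^\infty$ is therefore nonincreasing, and it tends to zero. ∎

### B. Stochastic systems: Theorem 1(b)

Within a round, let $\theta_j^k=(v,w_j^k)$ and $\theta^k=\sum_jq_j\theta_j^k$. Define

$$g^k=(z^k,x^k)=\sum_jq_j\nabla f_j(\theta_j^k),\qquad V_k=\sum_jq_j\|\theta_j^k-\theta^k\|^2.$$

The affine function $\Lambda_k(\theta)=\sum_jq_j[f_j(\theta_j^k)+\langle\nabla f_j(\theta_j^k),\theta-\theta_j^k\rangle]$ satisfies

$$\Lambda_k(\theta)\le f(\theta)\le\Lambda_k(\theta)+\tfrac L2\|\theta-\theta^k\|^2+\tfrac L2V_k.$$

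Average the upper bounds at $\theta^k$ and at $\theta^k-g^k/L$, and use $\Lambda_k(\theta^*)\le f^*$. This gives

$$\langle g^k,\theta^k-\theta^*\rangle\ge\tfrac12(f(\theta^k)-f^*)+\frac{\|g^k\|^2}{4L}-\tfrac L2V_k. \tag{9}$$

Now apply (7) to the client-averaged stochastic gradients. Their errors are martingale differences. In expectation, the last two terms of (7) are at most

$$\frac{\eta_0}E\sum_{k<E}\mathbb E\|z^k\|^2+\frac{\eta_0\sigma_0^2}{KE}+\frac\eta{2E}\sum_{k<E}\mathbb E\|x^k\|^2+\frac{\eta\sigma^2}{2K}.$$

The gradient terms are absorbed by (9), so

$$\frac1E\sum_{k<E}\mathbb E[f(\theta^k)-f^*]\le2\mathbb E[D(\theta)-D(\theta^+)]+\frac{2\eta_0\sigma_0^2}{KE}+\frac{\eta\sigma^2}K+\frac LE\sum_{k<E}\mathbb EV_k. \tag{10}$$

To bound $V_k$, let $y^k$ be the exact gradient descent trajectory of $f(v,\cdot)$ from $w$, with step $\eta$. Its update map is nonexpansive. Thus $r_k=(\mathbb E\|w_j^k-y^k\|^2)^{1/2}$ obeys

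$$r_{k+1}^2\le(r_k+\eta\zeta)^2+\eta^2\sigma^2,$$

and induction gives $r_k\le\eta(k\zeta+\sqrt k\,\sigma)$. Since $V_k\le\sum_jq_j\|w_j^k-y^k\|^2$, we obtain

$$\frac1E\sum_{k<E}\mathbb EV_k\le\eta^2(E^2\zeta^2+E\sigma^2).$$

Summing (10) over the rounds and applying Jensen's inequality proves (3). ∎

## Appendix B: Uniqueness of the Feedback

We first show that messages from gradients in a common open half-space must never cancel. This forces linearity on constant records, which in turn determines the rule on the other regular records.

### A. Planting a common minimizer

**Lemma 1.** Let $\tau$ be a record of a convex $L'$-smooth loss $h$, where $0<L'<L$. Suppose $\langle e,g^k\rangle>0$ for all $k\le E$. For every sufficiently large $R$, there is a convex $L$-smooth loss $\tilde h$ with two properties:

- It generates $\tau$ from every point of a ball about the origin.
- For some $\epsilon>0$, $\tilde h(\theta)\ge\tilde h(-Re)+\epsilon\|\theta+Re\|^2$ for all $\theta$.

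*Proof.* After a translation, $\tau$ starts at the origin. Let $\theta^k$ be the visited points, and let $h_k$ be the affine tangent of $h$ at $\theta^k$. Put

$$p_k(\theta)=h_k(\theta)+\tfrac L2\big(\|\theta-\theta^k\|-\delta\big)_+^2.$$

Each $p_k$ is convex and $L$-smooth. Direct minimization gives

$$\min(p_k-h_i)=h(\theta^k)-h_i(\theta^k)-\delta\|g^k-g^i\|-\frac{\|g^k-g^i\|^2}{2L}.$$

Convexity and $L'$-smoothness give $h(\theta^k)-h_i(\theta^k)\ge\|g^k-g^i\|^2/(2L')$. So for small $\delta>0$, we have $h_i\le p_k$ for all $i,k$.

Choose $c<\min_k\min p_k$, and put $p_*(\theta)=c+\frac L2\|\theta+Re\|^2$. Then

$$\min(p_*-h_i)=c-h_i(0)+R\langle e,g^i\rangle-\frac{\|g^i\|^2}{2L},$$

which is nonnegative for large $R$.

Let $\tilde h$ be the closed convex envelope of $\min(p_0,\dots,p_E,p_*)$. Its conjugate is a maximum of $1/L$-strongly convex functions, so $\tilde h$ is $L$-smooth. Since $h_k\le\tilde h\le p_k$, it equals $h_k$ within distance $\delta$ of $\theta^k$. From any $\|\theta\|<\delta$, the local iterates are therefore $\theta+\theta^k$, and the record is $\tau$.

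Finally, each $p_k-c$ is positive and grows quadratically. For small $\epsilon$, all the $p_k$ and $p_*$ thus dominate the convex function $c+\epsilon\|\theta+Re\|^2$. So does $\tilde h$, and $\tilde h(-Re)\le p_*(-Re)=c$. ∎

Write $G(\tau)=(\Phi(\tau),\bar x)$ for the whole message. Lemma 1 has the following consequence.

**(∗)** *Suppose $\Phi$ does not stall. Let $\tau_1,\dots,\tau_N$ be records of convex losses with smoothness constants below $L$. If all their gradients lie in one open half-space $\langle e,\cdot\rangle>0$, then $0\notin\operatorname{conv}\{G(\tau_j)\}$.*

Indeed, suppose $\sum_jq_jG(\tau_j)=0$, and discard zero weights. Apply Lemma 1 with a common $R$. The resulting system has the unique common minimizer $-Re$. Its messages cancel on a ball where the client gradients are nonzero.

Quadratic growth and convexity give $\|\nabla f\|^2\ge\epsilon(f-f^*)$. Smoothness then gives

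$$\sum_jq_j\|\nabla f_j\|^2\le2L(f-f^*)\le(2L/\epsilon)\|\nabla f\|^2.$$

So the PL inequality holds, $\lambda$ is finite, and $\Phi$ stalls. This proves (∗).

### B. Linearity on constant records

**Lemma 2.** Let $d\ge2$. For $g=(z,x)\ne0$, put $b(g)=(\psi(g),x)$, where $\psi$ is any function satisfying (5). Suppose that for every $e\ne0$,

$$0\notin\mathcal K_e:=\operatorname{conv}\{b(g):\langle e,g\rangle>0\}. \tag{11}$$

Then there are matrices $B$ and $C$, with $B$ invertible, such that $\psi(z,x)=Bz+Cx$ whenever $x\ne0$.

*Proof.* **Step 1: half-spaces pull back into half-spaces.** We claim that each $\ell\ne0$ has a unit vector $e(\ell)$ such that

$$\langle\ell,b(g)\rangle\ge0\ \Longrightarrow\ \langle e(\ell),g\rangle\ge0. \tag{12}$$

Suppose this fails for some $\ell$. Then every unit $e$ has a $g$ with $\langle e,g\rangle>0$ and $\langle\ell,b(g)\rangle\ge0$. By compactness, finitely many such $g_i$ suffice for the whole sphere. Average the $b(g_i)$ with weights proportional to $\langle e,g_i\rangle_+$. This gives a continuous map $F_2(e)\in\mathcal K_e$ with $\langle\ell,F_2(e)\rangle\ge0$.

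Every unit $e=(s,p)$ also has a $g$ with $\langle e,g\rangle>0$ and $\langle e,b(g)\rangle>0$. If $s\ne0$, take $g=(s,0)$ and use (5). If $s=0$, take $g=e$. Again finitely many such $g_i$ suffice. Weights proportional to $\langle e,g_i\rangle_+\langle e,b(g_i)\rangle_+$ give a continuous map $F_1(e)\in\mathcal K_e$ with $\langle e,F_1(e)\rangle>0$.

By these inequalities and (11), the segments

$$[e,F_1(e)],\qquad[F_1(e),F_2(e)],\qquad[F_2(e),\ell]$$

all avoid the origin. They contract the unit sphere to a point within $\mathbb R^n\setminus\{0\}$, which is impossible. The claim follows.

**Step 2: the map $e(\cdot)$ is continuous and onto.** The closed half-spaces given by (12) for $\ell$ and $-\ell$ cover $\mathbb R^n$. Hence $e(-\ell)=-e(\ell)$, and $e(\ell)$ is unique. The contrapositives of (12) now give

$$\operatorname{sign}\langle\ell,b(g)\rangle=\operatorname{sign}\langle e(\ell),g\rangle\quad\text{whenever }\langle e(\ell),g\rangle\ne0. \tag{13}$$

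Suppose a unit $e$ has the property that $\langle e,g\rangle>0$ implies $\langle\ell,b(g)\rangle\ge0$. Then (12) forces $e=e(\ell)$.

If $\ell_i\to\ell\neq0$, then by (13) every limit point of $e(\ell_i)$ has this property. So $e(\cdot)$ is continuous. For any unit $e$, weak separation of $0$ from $\mathcal K_e$ supplies an $\ell\neq0$ with this property. So $e(\cdot)$ is onto.

Consequently, there is a nonempty open product $U_1\times U_2\subset\mathbb R^m\times\mathbb R^d$, with $0\notin U_1$, on which the vertical part of $e(\ell)$ is nonzero.

**Step 3: varying the horizontal part of $\ell$.** Fix $\beta\in U_1$. For all $\alpha\in\mathbb R^d$, write $e(\beta,\alpha)=e_\alpha=(s_\alpha,p_\alpha)$. By (13), $\langle\beta,\psi(g)\rangle+\langle\alpha,x\rangle$ has the sign of $\langle e_\alpha,g\rangle$ whenever the latter is nonzero. So for $\alpha\ne\alpha'$, no $g$ satisfies all of

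$$\langle e_\alpha,g\rangle>0,\qquad\langle\alpha'-\alpha,x\rangle>0,\qquad\langle e_{\alpha'},g\rangle<0.$$

Gordan's alternative gives $c_1,c_2,c_3\ge0$, not all zero, with

$$c_3e_{\alpha'}=c_1e_\alpha+c_2(0,\alpha'-\alpha). \tag{14}$$

If $s_\alpha\ne0$, then $c_3>0$, since otherwise $c_1=0$ and then $c_2=0$.

Suppose $s_{\alpha'}=0$ for some $\alpha'$. For every $\alpha\in U_2$, (14) then gives $c_1=0$ and makes $\alpha'-\alpha$ parallel to $p_{\alpha'}\ne0$. This would put $U_2$ inside a line, which is impossible for $d\ge2$.

Thus every $s_\alpha$ is nonzero, and (14) shows that they are positive multiples of each other. Rescale the $e_\alpha$ by positive factors so that $s_\alpha=s$ for all $\alpha$. Then (14) becomes

$$p_{\alpha'}-p_\alpha=c(\alpha,\alpha')(\alpha'-\alpha),\qquad c(\alpha,\alpha')\ge0.$$

Summing around a nondegenerate triangle shows that its three sides have the same coefficient. Any two segments can be linked by such triangles through a generic extra point. So $c$ is constant, and $p_\alpha=p_0+c\alpha$.

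**Step 4: comparing zeros.** Fix $g$ with $x\ne0$. Then $t=\langle\alpha,x\rangle$ ranges over $\mathbb R$. The two expressions

$$\langle\beta,\psi(g)\rangle+t\qquad\text{and}\qquad\langle s,z\rangle+\langle p_0,x\rangle+ct$$

have the same sign whenever the second is nonzero. Choosing $g$ with $\langle s,z\rangle+\langle p_0,x\rangle\ne0$ excludes $c=0$. For every $g$ with $x\ne0$, the two expressions therefore vanish at the same $t$, and

$$\langle\beta,\psi(g)\rangle=\big(\langle s,z\rangle+\langle p_0,x\rangle\big)/c.$$

Since $U_1$ contains a basis of $\mathbb R^m$, we obtain $\psi(z,x)=Bz+Cx$ for $x\ne0$. If $Bz=0$ for some $z\ne0$, then $b(z,x)+b(z,-x)=0$ for any $x\ne0$. This contradicts (11) with $e=(z,0)$. ∎

### C. Proof of Theorem 2

*Necessity of (5).* Suppose $\langle z,\psi(z,0)\rangle\le0$ for some $z\ne0$. Take one client with loss $H(\langle z,v\rangle)$. Here $H$ is the Huber function, equal to $t^2/(2c)$ for $|t|\le c$ and to $|t|-c/2$ otherwise, with $c=\|z\|^2/L$. On the open set $\langle z,v\rangle>c$, every recorded gradient is $(z,0)$. No positive central step decreases $\langle z,v\rangle$ there, so the rule is not reliable.

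*Constant records.* Now suppose $\Phi$ satisfies (5) and does not stall. Constant records are generated by linear losses, so (∗) gives (11). Lemma 2 proves (4) on regular constant records. Define the invertible map

$$A(z,x)=(Bz+Cx,\;x).$$

*The other regular records.* Let $\tau$ be regular of the second kind, and put $u=A^{-1}G(\tau)$. Its horizontal part is $\bar x\ne0$. We claim that $u$ is a nonnegative combination of $g^0,\dots,g^E$.

If not, Farkas' lemma gives an $e$ with $\langle e,u\rangle<0$ and $\langle e,g^k\rangle\ge0$ for all $k$. The $g^k$ are linearly independent, so a small perturbation makes all these inequalities strict. The constant record with gradient $-u$ then lies in the same open half-space as $\tau$. Its message is $-Au=-G(\tau)$, which contradicts (∗).

Hence $u=\sum_{k=0}^Ec_kg^k$. The horizontal part of this identity is

$$\sum_{k=0}^Ec_kx^k=\frac1E\sum_{k<E}x^k.$$

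Independence forces $c_k=1/E$ for $k<E$ and $c_E=0$. Thus $G(\tau)=A(\bar z,\bar x)$, which is (4).

*The converse.* Theorem 1(a) shows that $\bar z$ is reliable. If the messages of $B\bar z+C\bar x$ cancel at $\theta$, then $\sum_jq_j(\bar z_j,\bar x_j)=0$. So $\theta$ is also a fixed point for $\bar z$. Inequality (8) with $\eta_0=1/L$ forces $\nabla f_j(\theta)=0$ for all $j$, so $\theta$ is optimal. ∎

## Appendix C: Least Squares

Translate the minimizer to the origin. The residual of client $j$ after $k$ steps is $(I-\eta X_jX_j^\top)^k(Z_jv+X_jw)$. Define

$$Q(s)=\frac1E\sum_{k<E}(1-s)^k,\qquad P(s)=\sum_{k=0}^Ea_k(1-s)^k.$$

### A. Mismatched weights: Theorems 3(a) and 4(b)

Take two clients with scalar features $Z_j$ and $X_j$, where $0<X_j<\sqrt L$. With $r_j=Z_jv+X_jw$, the round has the form

$$v^+=v-\eta_0\sum_j\beta_jZ_jr_j,\qquad w^+=w-\sum_j\alpha_jX_jr_j,$$

where $\alpha_j>0$ and $\beta_j$ do not depend on $Z_1,Z_2$. Writing it as $\theta^+=(I-M)\theta$, we get

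$$\det M=\eta_0(Z_1X_2-Z_2X_1)(\beta_1\alpha_2Z_1X_2-\beta_2\alpha_1Z_2X_1). \tag{15}$$

If $\beta_1/\alpha_1\ne\beta_2/\alpha_2$, the two factors are independent linear forms in $(Z_1,Z_2)$. Choose $(Z_1,Z_2)$ so that their product is negative, and small enough that $Z_j^2+X_j^2\le L$. The design then has full rank. For every $\eta_0>0$, the matrix $M$ has a negative real eigenvalue. So $I-M$ has an eigenvalue above one, and training diverges.

In Theorem 3(a), $\alpha_j=q_j\eta EQ(\eta X_j^2)$ and $\beta_j=q_jP(\eta X_j^2)$. The ratio $P/Q$ is not constant on $(0,\eta L)$, so suitable $X_1,X_2$ exist.

In Theorem 4(b), the mean iterate follows this recursion with $\beta_j/\alpha_j=\gamma_j^0/(\eta E\gamma_j)$. In Remark 3, the ratio is $1/(\eta Eq_j)$. In both cases the two ratios differ. ∎

### B. The threshold: Theorem 3(b)

Let $\mathbf Q$ be block diagonal with blocks $Q(\eta X_jX_j^\top)$. Its spectrum lies in $[1/\Gamma,1]$. The round is $\theta^+=(I-M)\theta$ with

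$$M=\operatorname{diag}(\eta_0I,\eta EI)\,[Z\ \ \mathbf QX]^\top[Z\ \ X].$$

*Below the threshold.* The matrix

$$\eta EX^\top\mathbf QX=\sum_jq_j\big[I-(I-\eta X_j^\top X_j)^E\big]$$

has its eigenvalues in $(0,1]$. At $\eta_0=0$, the matrix $I-M$ thus has $d$ eigenvalues in $[0,1)$ and a semisimple eigenvalue $1$ of multiplicity $m$. By first-order perturbation theory [17, Ch. II], the latter splits into $1-\eta_0\nu+o(\eta_0)$, where $\nu$ ranges over the eigenvalues of

$$S=Z^\top(I-\Pi)Z,\qquad\Pi=X(X^\top\mathbf QX)^{-1}X^\top\mathbf Q.$$

It suffices to show that $\langle v,Sv\rangle>0$ for $v\ne0$, since then every $\nu$ has positive real part.

From $(\mathbf Q-\Gamma^{-1}I)(I-\mathbf Q)\succeq0$ and the arithmetic–geometric mean inequality, we get Kantorovich's inequality

$$\langle\mathbf Qu,u\rangle\ge\rho_*\|\mathbf Qu\|\,\|u\|.$$

Put $y=Zv$ and $u=\Pi y$. Then $\langle\mathbf Qu,u\rangle=\langle\mathbf Qu,y\rangle$, so $\|u\|\le\|y\|/\rho_*$. Since $u$ lies in the range of $X$,

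$$\langle v,Sv\rangle=\|y\|^2-\langle y,u\rangle\ge(1-\rho/\rho_*)\|y\|^2>0.$$

*Above the threshold.* Take two one-sample clients, and put $Q_j=Q(\eta X_j^2)$. Choose $X_1>0$ near $0$ and $X_2<\sqrt L$ near $\sqrt L$, so that

$$\frac{2\sqrt{Q_1Q_2}}{Q_1+Q_2}<\rho.$$

Choose the weights so that $X\in\mathbb R^2$ is proportional to $(\sqrt{Q_2},\sqrt{Q_1})$. The cosine of the angle between $X$ and $\mathbf QX$ is then the left side above.

We can therefore place $Z$ strictly between these two vectors, at angle $\arccos\rho$ from $X$. Make $Z$ short enough that both clients are $L$-smooth. Then

$$\det M=\eta_0\eta E\,\det[Z\ \ \mathbf QX]\,\det[Z\ \ X]<0,$$

and training diverges for every $\eta_0>0$. ∎

## References

[1] S. Wan, J. Lu, P. Fan, Y. Shao, C. Peng, and K. B. Letaief, "How global observation works in federated learning: Integrating vertical training into horizontal federated learning," arXiv:2112.01039, 2021.

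[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] Y. Liu et al., "A communication-efficient collaborative learning framework for distributed features," arXiv:1912.11187, 2019.

[4] A. Das et al., "Cross-silo federated learning for multi-tier networks with vertical and horizontal data partitioning," arXiv:2108.08930, 2021.

[5] C. Yu et al., "Communication-efficient hybrid federated learning for e-health with horizontal and vertical data partitioning," arXiv:2404.10110, 2024.

[6] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," NeurIPS, 2020.

[7] A. Khaled et al., "Understanding outer optimizers in local SGD: Learning rates, momentum, and acceleration," arXiv:2509.10439, 2025.

[8] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," NeurIPS, 2020.

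[9] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," AISTATS, 2021.

[10] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," arXiv:2611.24057, 2026.

[11] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," ICML, 2019.

[12] T. Boudou, B. Le Bars, N. Gupta, and A. Bellet, "Dangerous liaisons of convex learning and non-affine aggregation," arXiv:2606.28123, 2026.

[13] C.-A. Faure, "An elementary proof of the fundamental theorem of projective geometry," *Geom. Dedicata*, vol. 90, 2002.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[15] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

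[16] L. Elsner, I. Koltracht, and M. Neumann, "Convergence of sequential and asynchronous nonlinear paracontractions," *Numer. Math.*, vol. 62, 1992.

[17] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
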